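# Random reformulation of the equations in a homotopy method for mixed complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The success of the normal map homotopy for mixed complementarity problems depends on how the equations of the model are written. We ask what can be guaranteed by recombining these $p$ equations at random, without inspecting them. For a class of asymptotically linear problems, this leads to the probability that $KM$ has no negative eigenvalue, where $K$ is the recombination and $M$ is an unknown nonsingular matrix. Changing signs can fail with certainty when $p\ge3$. A uniformly random orthogonal $K$ always gives probability at least $2^{-p}$, and no distribution of $K$ guarantees more. If $M$ has condition number at most $\kappa$, where $\kappa\ge5$, the best guarantee is $\exp(-\Theta(\min\{p,\sqrt{p\ln\kappa}\}))$, and random rotation attains this order.

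## 1 Introduction

A mixed complementarity problem is specified by a function $f:\mathbb R^n\to\mathbb R^n$ and a box $C$. Its solutions are the projections $\pi_C(x)$ of the zeroes of the normal map $f_C(x)=f(\pi_C(x))+x-\pi_C(x)$; see [12]. Ferris, Munson and Ralph [6] compute such a zero by following, from $(a,0)$, the solutions of

$$(1-t)(x-a)+tf_C(x)=0. \tag{1.1}$$

Suppose the first $p$ variables are free, so that the first $p$ conditions are equations. Multiplying these components of $f$ by a nonsingular matrix $K$ gives a function $f^K$ with the same solutions but a different homotopy. It is reported in [6, Section 5] that even reversing the sign of one equation strongly affects the method, and automatic reformulation is proposed there as a remedy.

How much can be achieved by a reformulation that is chosen without looking at $f$?

Call a nonsingular matrix *favorable* if it has no negative real eigenvalue. Section 2 shows that, for a class of asymptotically linear problems, the relevant condition is that $KM$ be favorable, where $M$ is the linear part of the equations in the free variables. The best guarantee is therefore measured by

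$$V(p,\kappa)=\sup_{\mathcal D}\ \inf_{\operatorname{cond}M\le\kappa}\ \Pr_{K\sim\mathcal D}(KM\text{ is favorable}).$$

Here $\mathcal D$ ranges over all probability distributions on nonsingular $p\times p$ matrices, and $\operatorname{cond}M=\|M\|_2\|M^{-1}\|_2$. We prove that

$$V(p,\infty)=2^{-p},\qquad -\ln V(p,\kappa)\asymp\min\{p,\sqrt{p\ln\kappa}\}\quad(\kappa\ge5).$$

The lower bounds on $V$ are achieved by a *random rotation*, meaning a Haar distributed element of $O(p)$. When $\kappa\to\infty$ and $\ln\kappa=o(p)$, the ratio of $-\ln V$ to $\sqrt{p\ln\kappa}$ eventually lies between $0.368$ and $0.401$. We do not determine its limit.

Fisher and Fuller [7] stabilize a known matrix with nonzero leading minors by diagonal scaling. Mårtensson [10] shows that a finite list of multipliers suffices to stabilize every nonsingular matrix of a given order. Real eigenvalues have been counted for Gaussian matrices and their products [5, 1], and a Gaussian matrix of even order $p$ has none with probability $\exp(-(\zeta(3/2)/\sqrt{2\pi}+o(1))\sqrt p)$ [9]. These probabilistic results concern particular ensembles. Our lower bound must hold for every $M$, and our upper bound for every $K$.

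We use two earlier ideas. Counting invariant subspaces by the coarea formula, and evaluating the signed count by spherical polynomials, comes from [4, 3]. The connection between real eigenvalues and coalescing or annihilating Brownian motions was found by Tribe and Zaboronski [17] for large Gaussian matrices. The step that handles arbitrary $K$ is a comparison theorem in the spirit of Slepian's inequality [14].

Section 2 relates favorable matrices to homotopy paths and collects standard tools. Section 3 treats random rotations, and Section 4 treats arbitrary reformulations. The bounds are combined in Section 5.

## 2 Background

We first explain the role of negative eigenvalues, and then recall some facts about QR factors and Pfaffians.

### 2.1 Reformulations and paths

Let $C=\mathbb R^p\times B$, where $B$ is a box, and write $z=(y,w)$ accordingly. Assume that $f$ is $C^2$ and that, as $\|z\|\to\infty$ in $C$,

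$$f(z)=Lz+o(\|z\|),\qquad L=\begin{bmatrix}M&L_{12}\\L_{21}&L_{22}\end{bmatrix},\qquad \det M\ne0.$$

For almost all $a$, the solutions of (1.1) with $t<1$ contain a path from $(a,0)$ that is unbounded or has a limit point $(\hat x,1)$ [2, 13]. Such a limit point solves the problem. We say that $K$ *succeeds* if, with $f^K$ in place of $f$, the path has such a limit point for almost all $a$.

**Proposition 1** *Under these assumptions:*

1. *If $KM$ is favorable and $B$ is bounded, then $K$ succeeds.*
2. *If $KM$ is favorable and $L_{22}-L_{21}M^{-1}L_{12}$ is a P-matrix, then $\gamma K$ succeeds for all sufficiently large $\gamma$, depending on $K$ and $L$.*
3. *If $KM$ is not favorable and the equations have the form $My+c=0$, then for almost all $a$ the path fails to approach $t=1$. The same holds for $\gamma K$, for each $\gamma>0$.*

**Proof** Let $L^K$ be the linear part of $f^K$. Suppose that solutions $(x,t)$ with $t\in[0,1)$ are unbounded. Since $x-z=-(1-t)(z-a)-tf^K(z)$ for $z=\pi_C(x)$, the points $z$ are unbounded too. Pass to a subsequence with $\|z\|\to\infty$, $z/\|z\|\to d$ and $t\to\bar t$.

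If $i\le p$ or $d_i\ne0$, then eventually $x_i=z_i$, so component $i$ of $((1-\bar t)I+\bar tL^K)d$ vanishes. Thus $(1-\bar t)I+\bar tL^K$ has a singular principal submatrix containing the leading $p\times p$ block. In particular $\bar t>0$. If $B$ is bounded, this submatrix is $(1-\bar t)I+\bar tKM$, which proves part 1.

For part 2, put $A(s)=L_{22}-L_{21}(M+sK^{-1})^{-1}L_{12}$. As $KM$ is favorable, $\|A(s)\|\le\beta$ for some $\beta$ and all $s\ge0$. Also $A(s)$ is a P-matrix on some interval $[0,s_0]$ with $s_0>0$.

With $\gamma K$ in place of $K$, the Schur complement of the leading block is $\bar t(\lambda I+A(\lambda/\gamma))$, where $\lambda=(1-\bar t)/\bar t$. If $\gamma>\beta/s_0$, then either $\lambda/\gamma\le s_0$ or $\lambda>\beta$. In both cases this complement is a P-matrix, which excludes the singular submatrix.

For part 3, let $-r<0$ be an eigenvalue of $KM$. At $t=1/(1+r)$, the first $p$ equations of the homotopy form a singular linear system in $y$. It is inconsistent for all $a$ outside a hyperplane. Positive multiples of $KM$ are also unfavorable. $\square$

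Changing signs is not enough to make a matrix favorable. Take

$$M=\begin{bmatrix}0&1&0\\5&0&1\\26&0&5\end{bmatrix},\qquad K=\operatorname{diag}(s_1,s_2,s_3),\quad s_i=\pm1.$$

Then $\det(\lambda I+KM)=\lambda^3+5s_3\lambda^2-5s_1s_2\lambda+s_1s_2s_3$. If $s_1s_2s_3=-1$, this is negative at $0$. Otherwise it is negative at $1/2$ when $s_3=1$, and at $2$ when $s_3=-1$. All eight choices therefore fail, and adjoining an identity block gives an example for every $p\ge3$.

Nor can random diagonal scaling guarantee more than $2^{-p}$, even for $\kappa=1$. A diagonal $K$ makes exactly one of the $2^p$ diagonal sign matrices favorable.

### 2.2 Rotations and QR factors

For nonsingular $A$, write $A=QR$ with $Q$ orthogonal and $R$ upper triangular with positive diagonal. Set $h(A)=(\ln R_{11},\dots,\ln R_{pp})$. The following facts are classical.

**Lemma 2** *Let $M$ be nonsingular and $K,U$ be random rotations. Write $MU=QR$ and $h=h(MU)$.*

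1. *The measure $\nu(dx)=e^{\sum_j jx_j}\Pr(h\in dx)$ is invariant under permutations of coordinates. Equivalently, for every permutation $w$ and bounded measurable $\varphi$,*
$$E\big[\varphi(h)e^{\sum_j(j-w(j))h_j}\big]=E\varphi(h_{w(1)},\dots,h_{w(p)}). \tag{2.1}$$

2. *Let $s_\mu(A)$ be the Schur polynomial of the eigenvalues of $A$ for a partition $\mu=(\mu_1,\dots,\mu_p)$. Then $Es_\mu(KM)=Ee^{\mu\cdot h}$ if all $\mu_j$ are even, and $Es_\mu(KM)=0$ otherwise.*

3. *Almost surely $KM$ has simple eigenvalues. For an eigenvalue $-r<0$, let $A_r$ be the map induced on the quotient by its eigenspace. If $\varphi(r,A)$ is bounded, measurable, and depends on $A$ only through its spectrum, then*
$$E\sum_r\operatorname{sgn}\det(I+A_r/r)\,\varphi(r,A_r)=\tfrac12E\big[\det(I+K'R'/R_{11})\,\varphi(R_{11},K'R')\big]. \tag{2.2}$$
*Here $R'$ is the trailing block of $R$ of order $p-1$, and $K'$ is an independent random rotation.*

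4. *There is a continuous process of nonsingular matrices $G_\eta$, $\eta\ge0$, with $G_0$ a random rotation, such that the law of $G_\eta$ is invariant under orthogonal multiplication on either side. The components $h_j(G_\eta)$ are independent Gaussians with means $(p/2-j)\eta$ and variance $\eta$.*

**Proof** Part 1 is the Weyl symmetry of spherical functions [8, Chapter IV]. Rotating two adjacent columns of $U$ reduces it to $p=2$. In that case let $v=Ue_1$, $r_1=\|Mv\|$ and $r_2=|\det M|/r_1$. The circle map $v\mapsto v'=Mv/r_1$ has Jacobian $r_2/r_1$. The matrix $|\det M|M^{-1}$ has the same singular values as $M$ and sends $v'$ to a vector of length $r_2$. Hence $E\varphi(r_1,r_2)=E[\varphi(r_2,r_1)r_2/r_1]$, as required.

Part 2 is [3, Theorem 7], with the spherical polynomial written by Harish-Chandra's integral formula [8, Chapter IV].

For part 3, the singular value decomposition provides, in each component of $O(p)$, a $K$ for which $KM$ is similar to a weighted cyclic shift. The discriminant of $KM$ is nonzero there, and hence almost everywhere.

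Each negative eigenvalue gives two fixed points of the sphere map $v\mapsto-KMv/\|KMv\|$, at which the derivative is $-A_r/r$. The image of each $v$ is uniformly distributed. The coarea formula, as in [3, Sections 3 and 4], therefore expresses an expected sum over fixed points as an average over $v$, conditioned on $v$ being fixed and weighted by $|\det(I+A_r/r)|$. For $v=Ue_1$, this conditioning gives $r=R_{11}$ and gives $A_r$ the spectral law of $K'R'$. This is (2.2).

For part 4, solve the Itô equation $dG=d\Xi\,G$, where $\Xi$ has independent standard Brownian entries; compare [11]. Invariance follows from that of $\Xi$ and $G_0$. Itô's formula for the Gram determinants of the leading columns gives

$$dh_j=Q_j^Td\Xi\,Q_j+(p/2-j)\,d\eta,$$

where $Q_j$ is column $j$ of the orthogonal factor of $G$. The martingale parts are independent Brownian motions because these columns are orthonormal. $\square$

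### 2.3 Pfaffians

We call an index set even or odd according to its size. For $J\subseteq S$, let $\operatorname{rk}_S J$ be the sum of the positions of the elements of $J$ in the increasing list $S$. Skew matrices indexed by an even set $S$ satisfy [16]

$$\operatorname{Pf}(A+A')=\sum_{J\subseteq S,\ J\text{ even}}(-1)^{\operatorname{rk}_SJ-|J|/2}\operatorname{Pf}A_J\operatorname{Pf}A'_{S\setminus J}. \tag{2.3}$$

The empty Pfaffian is $1$. The skew matrix $\Theta$ with ones above the diagonal has $\operatorname{Pf}\Theta_J=1$ for all even $J$.

Put $\Sigma(x)_{jk}=\operatorname{sgn}(x_j-x_k)$ and $\sigma_J(x)=\prod_{j<k\text{ in }J}\operatorname{sgn}(x_j-x_k)$. For even $J$ we have $\sigma_J=\operatorname{Pf}\Sigma_J$, since both sides are antisymmetric and equal $1$ for decreasing $x$. For odd $J$, adjoining a large first coordinate and expanding along its row gives

$$\sigma_J=\sum_{j\in J}(-1)^{|\{i\in J:\,i<j\}|}\sigma_{J\setminus\{j\}}. \tag{2.4}$$

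Define $Y_S(x)=\operatorname{Pf}(\Theta-\Sigma(x))_S$ for even $S$, and $Y_S=0$ for odd $S$. Then

$$Y_S=\sum_{J\subseteq S}(-1)^{\operatorname{rk}_SJ}\sigma_J. \tag{2.5}$$

Indeed, substituting (2.4) turns the right side into a sum over even $J$, with the coefficient of $\sigma_J$ multiplied by $1+\sum_{i=1}^{|S\setminus J|}(-1)^i$. This factor is $0$ for odd $S$. For even $S$ it is $1$, and (2.3) applies.

## 3 Random rotations

Let $F(M)$ be the probability that $KM$ is favorable when $K$ is a random rotation. It depends only on the singular values of $M$. It is continuous because the eigenvalues of $KM$ are almost surely simple.

### 3.1 A formula for the success probability

**Proposition 3** *With $h=h(MU)$ as in Lemma 2,*
$$F(M)=2^{-p}\sum_{S\subseteq\{1,\dots,p\}}EY_S(h).$$

**Proof** Let $KM$ have $\ell$ negative eigenvalues, numbered by decreasing modulus, and put

$$Z_m=\sum_{1\le i_1<\dots<i_m\le\ell}(-1)^{(i_1-1)+\dots+(i_m-m)}.$$

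The indicator of $\ell=0$ is

$$\prod_{i=1}^{\ell}(1+(-1)^i)=\sum_m(-1)^{m(m+1)/2}Z_m.$$

Remove the eigenvalues numbered $i_1,\dots,i_m$ in this order. At step $k$, the sign in (2.2) is $(-1)^{i_k-k}$, because $i_k-k$ negative eigenvalues of larger modulus remain.

Given the leading columns of $U$, the corresponding trailing block of $R$ is the triangular factor of a fixed matrix times a random rotation. We may therefore apply (2.2) $m$ times. Writing $r_i=e^{h_i}$, we obtain

$$EZ_m=2^{-m}E\Big[\mathbf 1_{r_1>\dots>r_m}\prod_{i<k\le m}(1-r_k/r_i)\prod_{i\le m}\det(I+K'R'/r_i)\Big], \tag{3.1}$$

where $K'$ and $R'$ now have order $p-m$.

Let $y$ list the eigenvalues of $K'R'$, and let $\Delta(z)=\prod_{i<k}(z_i-z_k)$. The two products in (3.1) together equal

$$\prod_{i\le m}r_i^{\,i-p}\;\frac{\Delta(r_1,\dots,r_m,-y)}{\Delta(-y)}=\prod_{i\le m}r_i^{\,i-p}\sum_{|J|=m}\det\big[r_i^{\,p-j}\big]_{i\le m,\,j\in J}\;s_\mu(y).$$

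This is the Laplace expansion of the Vandermonde determinant along its first $m$ rows. If $l_1<\dots<l_{p-m}$ are the indices outside $J$, then $\mu_i=m+i-l_i$, which is the number of elements of $J$ exceeding $l_i$. The Laplace sign $(-1)^{|\mu|}$ cancels the sign in $s_\mu(-y)$.

Call $J$ *admissible* if all these $\mu_i$ are even. Apply part 2 of Lemma 2 conditionally on the first $m$ columns of $U$. This removes the inadmissible $J$, and for the others replaces $s_\mu(y)$ by $\prod_i r_{m+i}^{\mu_i}$.

Expand the remaining determinant over bijections $w:\{1,\dots,m\}\to J$, and extend $w$ by $w(m+i)=l_i$. The resulting monomial is $\exp\sum_j(j-w(j))h_j$. By (2.1), it contributes the sign of the bijection times $\Pr(h_{w(1)}>\dots>h_{w(m)})$. Thus

$$EZ_m=2^{-m}\sum_{|J|=m,\ J\text{ admissible}}E\sigma_J(h).$$

Finally, for $|J|=m$,

$$2^{-p}\sum_{S\supseteq J}(-1)^{\operatorname{rk}_SJ}=2^{-m}(-1)^{m(m+1)/2}\prod_i\frac{1+(-1)^{\mu_i}}2.$$

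The last product is the indicator of admissibility, so (2.5) completes the proof. $\square$

### 3.2 Coalescing paths

The Pfaffians $Y_S(h)$ can have either sign. To bound their expectations we interpret them as probabilities.

Consider continuous paths $b_1,\dots,b_p$ with $b_1(0)>\dots>b_p(0)$. Initially every label is *alive* and forms its own *cluster*. When two living paths meet, the larger label dies and its cluster joins that of the smaller. Dead paths continue to move but are ignored. Living paths keep their order, and clusters are intervals of labels. Let $N_\tau$ be the number of clusters at time $\tau$.

For independent Brownian paths the next lemma is known [17, Theorem 3]; see also [15].

**Lemma 4** *Suppose the law of $b$ on $[0,\tau]$ has a density, with respect to independent standard Brownian motions from $b(0)$, that is a symmetric function of $b(\tau)$. Then*

$$EY_S(b(\tau))=\Pr(S\text{ meets every cluster in an even set}). \tag{3.2}$$

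*Consequently,*

$$2^{-p}\sum_SEY_S(b(\tau))=E2^{-N_\tau},\qquad EN_\tau=1+\sum_{j<p}E\operatorname{sgn}(b_j(\tau)-b_{j+1}(\tau)). \tag{3.3}$$

**Proof** We may assume that $S$ is even. By absolute continuity, collisions almost surely occur one at a time, and none occurs at $\tau$. Let $S_c$ be the set of living labels whose clusters meet $S$ in an odd set after $c$ collisions. We keep $S_c$ constant after the last collision before $\tau$. We claim that $EY_{S_c}(b(\tau))$ does not depend on $c$.

Suppose collision $c+1$ involves $i<k$. Exchanging $b_i$ and $b_k$ after that time preserves Wiener measure, by the strong Markov property. It also preserves the density and the earlier history. No living label lies between $i$ and $k$. There are three cases.

- If $k\notin S_c$, then $S_{c+1}=S_c$.
- If $k\in S_c$ and $i\notin S_c$, the exchange transforms $Y_{S_c}$ into $Y_{S_{c+1}}$.
- If both belong to $S_c$, let $\Pi$ be their transposition. The exchange transforms $Y_{S_c}$ into $-\operatorname{Pf}(\Pi\Theta\Pi-\Sigma)_{S_c}$. On $S_c$, the matrix $\Pi\Theta\Pi$ differs from $\Theta$ only in the signs of entries $(i,k)$ and $(k,i)$. The average of the original and exchanged values is therefore $Y_{S_c\setminus\{i,k\}}=Y_{S_{c+1}}$.

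This proves the claim. At time $\tau$, the matrix $\Theta-\Sigma$ vanishes on the living labels. The final Pfaffian is thus the indicator that the final $S_c$ is empty, which gives (3.2).

Exactly $2^{p-N_\tau}$ sets meet every cluster evenly, giving the first identity in (3.3). The second follows by taking $S=\{j,j+1\}$. $\square$

We apply the lemma to

$$b_j(s)=-j+sh_j+W_j(s), \tag{3.4}$$

where $h=h(MU)$ and $W$ is an independent standard Brownian motion in $\mathbb R^p$. The Cameron–Martin formula gives the density $D(\tau,b(\tau))$, where

$$D(s,b)=\int e^{x\cdot b-s\|x\|^2/2}\,\nu(dx). \tag{3.5}$$

This is symmetric in $b$ by part 1 of Lemma 2.

The orthogonal factor of $G_\eta$ is a random rotation independent of its triangular factor. Hence $h(MG_\eta)$ is distributed as the independent sum $h+h(G_\eta)$. For $\tau=1/\eta$, this has the law of $b(\tau)/\tau$, up to a common shift of the coordinates. Proposition 3, right invariance of $G_\eta$, and (3.3) now give

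$$EF(MG_\eta)=E2^{-N_{1/\eta}}. \tag{3.6}$$

### 3.3 Lower bounds

**Proposition 5** *Let $\operatorname{cond}M\le\kappa$ and $\varrho=1+\sum_{j<p}E\operatorname{sgn}(h_j-h_{j+1})$. Then $F(M)\ge2^{-\varrho}$, and:*

1. $\varrho\le\min\{p,\ 1+\sqrt{(p-1)(\ln\kappa)/2}\}$.
2. *For every $\epsilon>0$ there is a constant $c_\epsilon$, depending only on $\epsilon$, such that*
$$\varrho\le(1+\epsilon)\sqrt{p(\ln\kappa)/3}+c_\epsilon(1+\ln\kappa).$$

**Proof** Apply Jensen's inequality to (3.6) and let $\eta\to0$. The left side tends to $F(M)$, while $EN_{1/\eta}\to\varrho$ by (3.3) and (3.4). Thus $F(M)\ge2^{-\varrho}$.

Put $d_j=h_j-h_{j+1}$. By part 1 of Lemma 2, given $|d_j|>0$, the odds that $d_j$ is positive are $e^{|d_j|}$. Therefore

$$E\operatorname{sgn}d_j=E\tanh\frac{|d_j|}2,\qquad Ed_j=E\Big[|d_j|\tanh\frac{|d_j|}2\Big]\ge2(E\operatorname{sgn}d_j)^2.$$

The diagonal entries of $R$ lie between the extreme singular values of $M$, so $\sum_jEd_j\le\ln\kappa$. Cauchy–Schwarz gives part 1.

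For part 2, fix $m\ge2$ and consider $m$ consecutive coordinates of $h$. Condition on their sorted values $x_1\le\dots\le x_m$, with mean $\bar x$. Let $\alpha$ and $\beta$ be the conditional expectations of $\sum\tanh(|d_j|/2)$ and $\sum|d_j|\tanh(|d_j|/2)$, summed over their $m-1$ differences.

The arrangements of these values have probabilities proportional to $\exp(-\sum jh_j)$. As $x_m-x_1\to0$, these probabilities tend uniformly to $1/m!$. Hence

$$\alpha=\frac{1+o(1)}m\sum_{i<k}(x_k-x_i),\qquad \beta=(1+o(1))\sum_i(x_i-\bar x)^2.$$

We have $\sum_{i<k}(x_k-x_i)=\sum_i(2i-m-1)(x_i-\bar x)$ and $\sum_i(2i-m-1)^2<m^3/3$. By Cauchy–Schwarz, there is $\delta=\delta(m)>0$ such that $\alpha^2\le m\beta/3$ whenever $x_m-x_1\le\delta$.

If instead $x_m-x_1>\delta$, every arrangement has some $|d_j|\ge\delta/m$. Then $\beta$ is bounded away from zero, while $\alpha\le m$. In either case

$$\alpha\le\sqrt{m\beta/3}+c(m)\beta.$$

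Split $d_1,\dots,d_{p-1}$ into consecutive groups of $m-1$, leaving fewer than $m-1$ over. The expectations of the corresponding $\beta$ sum to at most $\ln\kappa$. Another application of Cauchy–Schwarz yields

$$\varrho\le m+\sqrt{\frac{mp\ln\kappa}{3(m-1)}}+c(m)\ln\kappa.$$

Taking $m$ large proves part 2. $\square$

## 4 Arbitrary reformulations

We show that no reformulation improves the chance that the random matrix $G_\eta$ is favorable. In the model (3.4), a reformulation adds a drift that pushes the paths apart.

### 4.1 Monotonicity in the gaps

For $r$ independent standard Brownian motions started at $x_1>\dots>x_r$, put $\Psi(s;x)=E2^{-N_s}$. Each index occurs once in each term of a Pfaffian, so independence and Lemma 4 give

$$\Psi(s;x)=2^{-r}\sum_{S\text{ even}}\operatorname{Pf}q_S,\qquad q_{jk}=\operatorname{erfc}\frac{x_j-x_k}{2\sqrt s}\quad(j<k). \tag{4.1}$$

**Lemma 6** *If $x_1>\dots>x_r$ and $\theta_1\ge\dots\ge\theta_r$, then $\theta\cdot\nabla_x\Psi(s;x)\le0$.*

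**Proof** The derivative of each $q_{jk}$ in the direction $\theta$ is nonpositive. It therefore suffices to show that the polynomial in (4.1) has nonnegative partial derivatives at $q$. We have

$$\frac{\partial}{\partial q_{jk}}\sum_{S\text{ even}}\operatorname{Pf}q_S=\sum_{S\text{ even},\ j,k\notin S}(-1)^{|S\cap(j,k)|}\operatorname{Pf}q_S.$$

By (3.2), this equals $E\sum_{S\in\mathcal G}(-1)^{|S\cap(j,k)|}$, where $\mathcal G$ consists of the sets that avoid $j$ and $k$ and meet every cluster evenly. Now $\mathcal G$ is a group under symmetric difference, and the summand is a character of it. The inner sum is thus $0$ or $|\mathcal G|$. $\square$

### 4.2 Comparison

Write $\Psi_p(\eta)=\Psi(1/\eta;-1,\dots,-p)$.

**Theorem 7** *For every nonsingular $K$ and every $\eta>0$,*
$$\Pr(KG_\eta\text{ is favorable})\le\Pr(G_\eta\text{ is favorable})=\Psi_p(\eta).$$

**Proof** Since $G_\eta$ has the law of $G_\eta U$, and $KG_\eta U$ is similar to $UKG_\eta$, the first probability is $EF(KG_\eta)$. By (3.6), it equals $E2^{-N_\tau}$ for $\tau=1/\eta$ and the paths (3.4) built from $h=h(KU)$. When $K=I$ we have $h=0$, which gives the stated equality.

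By Girsanov's theorem, in its own filtration $b$ is a Brownian motion with drift $\theta=\nabla_b\ln D(s,b)$. This drift is bounded because $\nu$ has compact support. The function $D$ in (3.5) is symmetric and convex in $b$, so $(b_j-b_k)(\theta_j-\theta_k)\ge0$. The drifts of the living paths are therefore ordered as their positions are.

For $s<\tau$, let $X_s$ be $\Psi(\tau-s;\cdot)$ evaluated at the living positions. Each term of (4.1) is a product of solutions of the heat equation in disjoint variables. Hence $\partial_s\Psi=\frac12\sum_j\partial_j^2\Psi$. Between collisions, Itô's formula shows that $X$ has drift $\theta\cdot\nabla_x\Psi$, which is nonpositive by Lemma 6.

The process $X$ does not jump at a collision. Indeed, as an initial gap tends to zero, the two Brownian paths meet arbitrarily soon with probability tending to one. The strong Markov property then identifies the limit of $\Psi$ with its value when one of the two coordinates is deleted.

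Thus $X$ is a bounded supermartingale. Almost surely no collision occurs at $\tau$, so (4.1) gives $X_s\to2^{-N_\tau}$ as $s\to\tau$. It follows that $E2^{-N_\tau}\le X_0=\Psi_p(\eta)$. $\square$

## 5 Results

**Theorem 8** *Let $p\ge1$.*

1. *If $\operatorname{cond}M\le\kappa$ and $K$ is a random rotation, then $KM$ is favorable with probability at least*
$$2^{-\min\{p,\ 1+\sqrt{(p-1)(\ln\kappa)/2}\}}.$$

2. *$V(p,1)=1/2$ and $V(p,\infty)=2^{-p}$. Random rotation attains both values.*

3. *There are absolute constants $c_1,c_2>0$ such that, for all $\kappa\ge5$,*
$$c_1\min\{p,\sqrt{p\ln\kappa}\}\le-\ln V(p,\kappa)\le c_2\min\{p,\sqrt{p\ln\kappa}\}.$$

4. *If $\kappa\to\infty$ and $(\ln\kappa)/p\to0$, then*
$$\frac{\zeta(3/2)}{4\sqrt\pi}-o(1)\le\frac{-\ln V(p,\kappa)}{\sqrt{p\ln\kappa}}\le\frac{\ln2}{\sqrt3}+o(1).$$

*The right-hand inequalities in parts 3 and 4 are achieved by random rotation.*

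**Proof** Part 1 and all the lower bounds on $V$ follow from Proposition 5.

A favorable matrix has positive determinant. Comparing $M=I$ with $M=\operatorname{diag}(-1,1,\dots,1)$ therefore gives $V(p,\kappa)\le1/2$. Next, averaging Theorem 7 over any distribution of $K$ gives

$$V(p,\kappa)\Pr(\operatorname{cond}G_\eta\le\kappa)\le\Psi_p(\eta). \tag{5.1}$$

By (4.1), $\Psi_p(\eta)\to2^{-p}$ as $\eta\to\infty$. This proves part 2.

For finite $\kappa$ we must bound the condition number of $G_\eta$. For each unit vector $v$, the variables $\ln\|G_\eta v\|$ and $\ln\|G_\eta^{-T}v\|$ have the laws of $h_1(G_\eta)$ and $-h_p(G_\eta)$. They are Gaussian with variance $\eta$, and their means sum to $(p-1)\eta$. Each exceeds its mean by $\sqrt{6p\eta}$ with probability at most $e^{-3p}$.

The unit sphere has a $1/2$-net with at most $5^p$ points, and an operator norm is at most twice the maximum over this net. Since $2\cdot5^pe^{-3p}<1/2$, with probability at least $1/2$ we have

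$$\ln\operatorname{cond}G_\eta\le\ln4+p\eta+5\sqrt{p\eta}.$$

For $\kappa\ge5$, choose $\eta$ so that the right side equals $\ln\kappa$. Then (5.1) and Lemma 9 in the Appendix give

$$V(p,\kappa)\le2e^{-p\psi(\eta)}. \tag{5.2}$$

Together with $V\le1/2$, this implies $V^2\le e^{-p\psi(\eta)}$. Our choice of $\eta$ makes $p\eta$ at least an absolute positive multiple of $\ln\kappa$. The bound $\psi(\eta)\ge\frac14\operatorname{erf}(\sqrt\eta/2)$ now proves part 3.

In part 4 we have $p\eta\sim\ln\kappa$ and $\eta\to0$. The last assertion of Lemma 9 and (5.2) give the result. $\square$

For example, with $100$ equations and condition number $100$, a random rotation gives a favorable matrix with probability greater than $2^{-17}$. No random choice of signs or diagonal scaling guarantees more than $2^{-100}$.

By Proposition 1, the lower bounds are guarantees for the exact homotopy path when $B$ is bounded. Under the P-matrix hypothesis they apply after sufficient scaling. The upper bounds hold already for linear equations. They concern only reformulations chosen independently of the problem: if $M$ is known, then $K=M^T$ makes $KM$ favorable. Thus a linear preprocessor must use information about $f$ if it is to guarantee a success probability that is inverse polynomial in $p$, even at condition number $5$.

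Two questions remain open. The constants in part 4, approximately $0.3685$ and $0.4002$, do not coincide, and we expect the smaller one to be correct. Also, a rotation destroys sparsity, and we do not know whether random signed permutations of the equations give a comparable guarantee.

## Appendix

We estimate $\Psi_p$ by expanding a log determinant in traces, as is done for Gaussian matrices in [9]. Define a symmetric probability distribution on the integers by

$$\omega_d=\tfrac14\Big(\operatorname{erf}\frac{(d+1)\sqrt\eta}2-\operatorname{erf}\frac{(d-1)\sqrt\eta}2\Big).$$

Let $\omega^{*m}_0$ be the probability that a sum of $m$ independent steps with this law is zero.

**Lemma 9** *Put $\psi(\eta)=\frac12\sum_{m\ge1}\omega_0^{*m}/m$. Then $\Psi_p(\eta)\le e^{-p\psi(\eta)}$ for all $p\ge1$ and $\eta>0$. Moreover,*

$$\psi(\eta)\ge\tfrac14\operatorname{erf}(\sqrt\eta/2),\qquad\liminf_{\eta\to0}\frac{\psi(\eta)}{\sqrt\eta}\ge\frac{\zeta(3/2)}{4\sqrt\pi}.$$

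**Proof** Sending one gap to infinity in (4.1) factors the sum and, by Lemma 6, does not increase it. Hence $\Psi_{r+r'}\ge\Psi_r\Psi_{r'}$. For the first assertion it is therefore enough to show that $\limsup r^{-1}\ln\Psi_r\le-\psi$ as $r\to\infty$ through even integers.

Let $\Lambda$ and $A$ be the skew matrices of order $r$ with

$$\Lambda_{jk}=(-1)^{j+k+1},\qquad A_{jk}=\operatorname{erf}\big((k-j)\sqrt\eta/2\big)\qquad(j<k).$$

For even $J$ we have $\operatorname{Pf}\Lambda_J=(-1)^{|J|/2+\sum_{j\in J}j}$. Thus (2.3) and (4.1) give

$$2^r\Psi_r=\operatorname{Pf}(\Lambda+\Theta-A),\qquad\operatorname{Pf}(\Lambda+\Theta)=2^{r-1}.$$

Entry $(j,k)$ of $\Lambda+\Theta$ is $2\operatorname{sgn}(k-j)$ if $k-j$ is odd, and zero otherwise. Direct multiplication shows that its inverse is the matrix $T$ defined by $(Tv)_j=(v_{j-1}-v_{j+1})/4$, with $v_0=-v_r$ and $v_{r+1}=-v_1$. Consequently

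$$4\Psi_r^2=\det(I-TA).$$

Outside its first and last rows, $TA$ agrees with the symmetric matrix $\Omega=[\omega_{k-j}]$. Its eigenvalues satisfy $-1\le\lambda_1\le\dots\le\lambda_r\le1$. Since $\|I-TA\|\le2r$, interlacing of singular values under a rank two change gives

$$4\Psi_r^2\le(2r)^2\prod_{i\le r-2}(1-\lambda_i).$$

For odd $m_0$ and $\lambda\le1$ we have $\ln(1-\lambda)\le-\sum_{m\le m_0}\lambda^m/m$. Also $r^{-1}\operatorname{tr}\Omega^m\to\omega_0^{*m}$ for each $m$, and the two omitted eigenvalues do not affect this limit. Letting first $r$ and then $m_0$ tend to infinity proves the first assertion.

The term $m=1$ gives $\psi\ge\omega_0/2=\frac14\operatorname{erf}(\sqrt\eta/2)$. Finally, as $\eta\to0$,

$$\omega_d=(1+o(1))\sqrt{\eta/(4\pi)}\,e^{-d^2\eta/4},$$

uniformly for bounded $d\sqrt\eta$. Riemann sums for the convolution give $\liminf\omega_0^{*m}/\sqrt\eta\ge(4\pi m)^{-1/2}$. Fatou's lemma, applied to the series for $\psi$, completes the proof. $\square$
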